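\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\unc}{\operatorname{unc}}

\title{Exact Subset Path: a sharp computational threshold for $l_0$ regularized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang's least absolute gradient selector (LAGS) is a tractable substitute for the best subset estimator
\begin{equation*}
\hat\beta=\arg\min\frac12\|y-X\beta\|_2^2+\frac{\tau^2}{2}\|\beta\|_0,
\end{equation*}
and equals it when the design is orthonormal. We determine how far from orthonormality any tractable procedure can keep this equality. Let $\sigma$ be the level of the Gaussian noise, and let $\alpha$ bound the sum of the absolute correlations of each predictor with the others. When $\tau/\sigma$ is large, as for BIC and RIC, the answer changes at $\alpha\tau=\sqrt{2\pi}\,\sigma$. (1) Below this value, a deterministic polynomial-time algorithm finds the exact global minimizer, and the whole path up to $\tau$, with high probability. It needs no sparsity, no minimum signal strength and no pattern in the correlations. (2) Above this value, no polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For RIC with $p$ predictors the critical value of $\alpha$ is $\sqrt{\pi/\log p}$.
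\par The proof compares the jumps of the piecewise constant path with a subcritical branching process. The same constant decides when efficiently computable weights make LAGS exact, and it extends to sparse models with $p>n$ under cumulative coherence.
\end{abstract}

\section{Introduction}
Consider the linear model
\begin{equation}\label{model}
y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where the $p$ columns of $X$ have unit length. The criteria AIC \cite{Akaike}, BIC \cite{Schwarz} and RIC \cite{Foster} choose a model by solving
\begin{equation}\label{l0}
\hat\beta=\arg\min\frac12\|y-X\beta\|_2^2+\frac{\tau^2}{2}\|\beta\|_0
\end{equation}
with $\tau^2/\sigma^2$ equal to $2$, $\log n$ and $2\log p$ respectively. For an orthonormal design, (\ref{l0}) is hard thresholding at level $\tau$. In general it is NP-hard \cite{Natarajan}, and it is usually replaced by the Lasso \cite{Tibshirani}, the Dantzig Selector \cite{Candes} or a concave penalty \cite{Fan}.

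Yang \cite{Yang} sought a tractable method that keeps the discrete behavior of (\ref{l0}). His LAGS is a linear program. Its path is piecewise constant, a property he calls pseudo-hard thresholding, and with suitable weights it reproduces (\ref{l0}) for orthonormal designs. For correlated designs his guarantees assume a bound on absolute row sums and a gap between the true coefficients and the noise. This leaves a question: \emph{under a row sum condition alone, when can a tractable procedure return the solution of (\ref{l0}) itself?}

Later exact guarantees are mainly of two kinds. The first uses strong signals, so that the best subset is the true support \cite{Pilanci,Zhu}. It does not cover coefficients near $\tau$, which are the ones that make the selection combinatorial. The second uses structure in $X^TX$, such as a tree pattern \cite{Das}, a sign pattern \cite{Atamturk}, or small treewidth together with conditions on volume growth and margin \cite{Bhathena}. The closest work is that of Fattahi and G\'omez \cite{Fattahi}. For matrices of fixed bandwidth they construct convex programs of polynomial size that are exact with high probability. Their argument uses runs of zero coefficients to cut the problem into pieces; it allows strong correlations inside the band, but has no counterpart for dense matrices. Methods that estimate the $l_0$ path are developed in \cite{Essafri}.

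Random linear terms are also known to help in spin systems. Gamarnik, Goldberg and Weber \cite{Gamarnik} obtain approximate optimizers from correlation decay, and \cite{Helmuth,Han} obtain approximate counting and sampling. These results concern graphs of bounded degree and sufficiently strong disorder.

In this paper we answer the question with a sharp constant. Write
\[
C=X^TX=I-A,\qquad \|A\|_\infty=\max_i\sum_j|A_{ij}|\le\alpha .
\]
For large $\tau/\sigma$, problem (\ref{l0}) passes from polynomial time to NP-hard as
\begin{equation}\label{ratio}
\frac{\alpha\tau}{\sqrt{2\pi}\,\sigma}
\end{equation}
crosses $1$. The design and the coefficients are arbitrary, and the only randomness is the noise in (\ref{model}). The result has the form of the theorems of Weitz \cite{Weitz} and Sly \cite{Sly} on counting independent sets, where a physical phase transition is also the computational one. Here the transition is that of the mean-field random field Ising model at zero temperature \cite{Schneider}, and the task is exact optimization.

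Section 2 motivates and defines the algorithm, which we call \textbf{ESP}, for ``exact subset path''. Section 3 states the main theorems. Section 4 applies them to the weights of LAGS and to the case $p>n$. Section 5 contains the proofs, section 6 treats finite precision, section 7 gives examples, and section 8 is a discussion.

\section{The ESP}
Put $z=X^Ty$, and let $\beta^o=C^{-1}z$ be the ordinary least squares (OLS) estimate. For $K\subset[p]=\{1,\dots,p\}$, let $\beta^K$ be the least squares fit on the predictors in $K$. Up to a constant, its value in (\ref{l0}) is
\[
f_\tau(K)=\frac{\tau^2}{2}|K|-\frac12z^T\beta^K .
\]
We call $K$ \emph{optimal at} $\tau$ if it minimizes $f_\tau$. Absolute values and inequalities for vectors and matrices are entrywise. For a vector $m$ and a matrix $J$ we write $m(T)=\sum_{i\in T}m_i$ and $J(T,T')=\sum_{i\in T,j\in T'}J_{ij}$.

\subsection{Insight from the nearly orthonormal case}
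If $A=0$, variables leave the optimal set one at a time as $\tau$ grows. With correlation they can leave together. For instance, if $p=2$, $A_{12}=a>0$ and $z_1=z_2\neq0$, the optimal set passes directly from $\{1,2\}$ to $\emptyset$ at $\tau^2=z_1^2/(1-a)$.

The following heuristic explains (\ref{ratio}). When variable $i$ enters or leaves, its coefficient moves by about $\tau$. This shifts the statistic that decides variable $j$ by about $\tau|A_{ij}|$. That statistic has density at most about $1/(\sqrt{2\pi}\sigma)$, so the expected number of variables pushed across the threshold is at most about (\ref{ratio}). If this is less than $1$, the cascade should stop after $O(\log p)$ variables. This is the familiar picture of avalanches in disordered magnets \cite{Sethna}. It is not a proof, since a jump between global minimizers is simultaneous and need not arise from a sequence of single moves.

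\subsection{The order of search matters}
We start from OLS and raise $\tau$ in small steps, using each solution as a warm start, as proposed for LAGS in \cite{Yang}. Even if a step changes at most $L=O(\log p)$ variables, there are about $p^L$ possible changes. Restricting to connected sets does not help, because $A$ may be dense. We therefore build the changed set by successive merges, and test each intermediate set.

Fix $\tau$ and a current set $K$. Define the window, the borderline variables and the cost of a change by
\begin{gather*}
I_\tau=[\tau,(1+\alpha^2/p)\tau],\qquad
U=\{i:\big||\beta_i^o|-\tau\big|\le3\alpha\tau\},\\
\Delta(T)=f_\tau(K\triangle T)-f_\tau(K).
\end{gather*}
Let $H=\sum_{k\ge2}|A|^k=|A|^2(I-|A|)^{-1}$. Give the complete graph on $[p]$ the edge weights $J=J^++J^-$, where
\begin{equation}\label{J}
J^{\pm}_{ij}=(1+5\alpha)^2\tau^2\big\{(\pm A_{ij})_++H_{ij}\big\}+8\alpha^2\tau^2/p,\qquad i\ne j .
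\end{equation}
Each weight is at least $\eta=16\alpha^2\tau^2/p$. For small $\alpha$, each weighted degree is at most $\rho=(1+O(\alpha))\alpha\tau^2$. For $R\subset[p]$, let $\st(R)$ be the sum over the spanning trees of $R$ of the product of their edge weights. For a singleton, $\st(R)=1$.

A set $B$ is \emph{$\kappa$-connected} if $J(T,B\setminus T)\ge\kappa$ for every nonempty proper $T\subset B$. Two intersecting $\kappa$-connected sets have a $\kappa$-connected union. Hence, for $l\ge0$, the maximal $2^l\eta$-connected subsets of $R$ form a partition $\mathcal P_l(R)$. These are the strong components of Bencz\'ur and Karger \cite{Benczur}. The partitions become finer as $l$ grows, from $\mathcal P_0(R)=\{R\}$ to singletons at a level $l_{\max}=O(\log(p/\alpha))$.

Given $R$ and a level $0\le k\le l_{\max}$, put $R^-=R\setminus\{\min R\}$. For $i\in R^-$, let $l_i$ be the least $l\ge k$ at which $i$ is the smallest element of its part of $\mathcal P_l(R)$. Call that part $B_i$, and put $\omega_i=2^{l_i}\eta$.

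\begin{defn}\label{adm}
A nonempty set $R\subset U$ with $|R|\le L$ is \emph{admissible} if, for some level $k$,
\begin{equation}\label{tests}
\prod_{i\in R^-}\omega_i\le(4\ee)^L\st(R)
\qquad\text{and}\qquad
\sum_{i\in R^-}\frac{\Delta(B_i)}{\omega_i}\le4L .
\end{equation}
\end{defn}

ESP takes a largest threshold $\bar\tau$, a failure probability $\delta\le1/2$ and the size bound $L$. It uses the grid $\tau_j=\bar\tau(1+\alpha^2/p)^{j-N}$, $0\le j\le N$, where $N$ is least such that $\tau_0\le\alpha\delta\bar\tau/(18p)$. It reports $K=[p]$ on $(0,\tau_0]$. Then, for $\tau=\tau_0,\dots,\tau_{N-1}$, it does the following.
\begin{itemize}
\item[(1)] Start a list with the singletons of $U$. As long as two disjoint listed sets have an admissible union that is not listed, add that union.
\item[(2)] For $\tau'\in I_\tau$, report the minimizers of $f_{\tau'}$ among $K$ and the sets $K\triangle R$ with $R$ listed. This is a lower envelope of linear functions of $\tau'^2$.
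\item[(3)] Replace $K$ by a set reported at the right end of $I_\tau$.
\end{itemize}

\section{Properties of ESP}
Fix $\theta\in(0,1)$ and put $\theta_1=(1+\theta)/2$. We work under the following conditions, where $\alpha_0(\theta)>0$ is a sufficiently small constant depending only on $\theta$.
\begin{itemize}
\item[(a)] $y\sim\mathcal N(\mu,\sigma^2I_n)$ for an arbitrary $\mu\in\mathbb R^n$.
\item[(b)] $X$ is fixed, has unit columns, and satisfies $\|A\|_\infty\le\alpha$, where $0<\alpha\le\alpha_0(\theta)$.
\item[(c)] $\alpha\bar\tau\le\theta\sqrt{2\pi}\,\sigma$.
\end{itemize}
Condition (a) allows the linear model to be misspecified.

\begin{thm}\label{thmJump}
Assume (a)--(c), and let $0<\tau\le\bar\tau$ and $L\in\{1,2,\dots\}$. The probability that some $K$ optimal at $\tau$ and some $K'$ optimal at a point of $I_\tau$ satisfy $|K\triangle K'|>L$ is at most
\[
6p\,\big(\theta_1\ee^{1-\theta_1}\big)^L .
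\]
\end{thm}

The number $\theta_1\ee^{1-\theta_1}<1$ is the decay rate for the total size of a Poisson branching process with mean $\theta_1$. Thus the heuristic of section 2.1 gives the right answer for global minimizers. We take $L$ to be the least integer with $6pN(\theta_1\ee^{1-\theta_1})^L\le\delta/3$.

\begin{thm}\label{thmAlg}
Assume (a)--(c). With probability at least $1-\delta$, ESP reports exactly the optimal sets at every $\tau\in(0,\bar\tau]$, and uses at most
\[
\Big(\frac{p}{\alpha\delta}\Big)^{c/(1-\theta)^2}
\]
arithmetic operations and comparisons once $C$ and $z$ are formed. Here $c$ is an absolute constant.
\end{thm}

Since $\alpha$ is only an upper bound, we may increase it until (b) or (c) is tight. Then $1/\alpha=O_\theta(1+\bar\tau/\sigma)$. The next theorem shows that the constant in (c) cannot be raised.

\begin{thm}\label{thmHard}
For every $\theta>1$ there is $r_0$ with the following property. Let $r(p)$ be computable in polynomial time, with $r_0\le r(p)\le p$ for all large $p$, and put $\sigma=1$ and $\tau=r(p)$. Suppose that a randomized polynomial-time algorithm finds an optimal set at $\tau$ with probability at least $1/2$ under (\ref{model}), for every $\beta$ and every rational design with unit columns, $n=4p$ and
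\[
\|A\|_\infty\,\tau\le\theta\sqrt{2\pi}\,\sigma .
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}

The probability here includes the noise. The theorem therefore concerns typical data from the model, and does not follow from worst-case hardness of (\ref{l0}).

\section{How to choose weights and predictors}
\subsection{Weights for LAGS}
After absorbing the tuning constants into the weights, LAGS is
\begin{equation}\label{lags}
\min_\beta\ \|X^T(y-X\beta)\|_1+\sum_{i=1}^pw_i|\beta_i| .
\end{equation}
Yang observed that well separated weights make its solution a least squares fit on a subset. The first part of the next theorem is a version of that observation.

\begin{thm}\label{thmLags}
Let $\|A\|_\infty<1/2$ and $K\subset[p]$. If $w_i=1/2$ on $K$ and $w_i=2$ off $K$, then $\beta^K$ is the unique solution of (\ref{lags}). Consequently, under (a)--(c), weights computable in polynomial time make LAGS equal to the estimator (\ref{l0}) with probability at least $1-\delta$.
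\end{thm}

Conversely, Theorem \ref{thmHard} applies to every polynomial-time implementation of LAGS, whatever rule produces the weights. So the ratio (\ref{ratio}) decides whether LAGS can be made exact.

\subsection{More predictors than samples}
Condition (b) forces $p\le n$. For sparse models it can be replaced by a bound on the cumulative coherence \cite{Tropp},
\[
\mu_1(k)=\max_i\max_{|W|\le k}\sum_{j\in W}|A_{ij}| .
\]

\begin{thm}\label{thmSparse}
For every $\theta\in(0,1)$ there are $\alpha_1,c_1>0$ such that the following holds. Assume (\ref{model}) with $\sigma$ known, $\|\beta\|_0\le k$ and $\mu_1(k)\le\alpha\le\alpha_1$, and let
\[
c_1\sigma\sqrt{\log(p/\delta)}\le\tau\le\theta\sqrt{2\pi}\,\sigma/\alpha .
\]
Then a randomized algorithm finds the global minimizer of (\ref{l0}) over all of $\mathbb R^p$ with probability at least $1-\delta$, in time polynomial in the input length, $1/\alpha$ and $1/\delta$.
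\end{thm}

The nonzero coefficients may have any size. The constant $\sqrt{2\pi}$ is again sharp, because this class, with $k=p$ and $\theta>1$, contains the instances of Theorem \ref{thmHard}.

\section{Proofs of Theorems}
In sections 5.1--5.3 we assume (a)--(c) and fix $0<\tau\le\bar\tau$. Constants in $O(\cdot)$ are absolute, and $\alpha$ is as small as needed. Note that $\alpha\tau\le3\sigma$. All sets of data considered there are semialgebraic, hence measurable.

\subsection{Preliminaries}
Let $D_K$ be the coordinate projection onto $K$, and put $u^K=z+A\beta^K$. On $K$ this vector equals $\beta^K$, and off $K$ it equals $z-C\beta^K$. Hence
\[
\beta^K=D_Ku^K,\qquad z=(I-AD_K)u^K .
\]
The matrix $G^K=(I-AD_K)^{-1}A=\sum_{k\ge0}(AD_K)^kA$ is symmetric, with $|G^K-A|\le H$ and $\|G^K\|_\infty\le2\alpha$.

Put $e_i=1$ for $i\notin K$ and $e_i=-1$ for $i\in K$. For any other set $K'$,
\begin{align}
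u^{K'}-u^K&=G^K(D_{K'}-D_K)u^{K'},\label{id1}\\
f_\tau(K')-f_\tau(K)&=\frac12\sum_{i\in K\triangle K'}e_i\big(\tau^2-u_i^Ku_i^{K'}\big).\label{id2}
\end{align}
Both follow from the two expressions for $z$. For (\ref{id2}), in abbreviated notation,
\[
z^T(\beta^{K'}-\beta^K)=u^T(I-DA)D'u'-u'^T(I-D'A)Du=u^T(D'-D)u' .
\]
Now use $u=u^K$ as coordinates for the data, and let $E=D_{K\triangle T}-D_K$. By (\ref{id1}) and (\ref{id2}), $\Delta(T)$ is a constant minus $\frac12u^TE(I-G^KE)^{-1}u$. This matrix is symmetric and supported on $T\times T$. So $\Delta(T)$ depends only on $u_T$, and
\begin{equation}\label{deriv}
\frac{\partial\Delta(T)}{\partial u_i}=-e_iu_i^{K\triangle T},\qquad i\in T .
\end{equation}
Distinct sets $K$ give distinct polynomials $f_\tau(K)$ in $z$. The optimal set at a fixed $\tau$ is therefore unique for almost every $z$.

\begin{lem}\label{lemBasic}
\begin{itemize}
\item[(i)] If $K$ is optimal at $\tau$, then $|u_i^K|\ge\tau$ on $K$ and $|u^K_i|\le\tau$ off $K$.
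\item[(ii)] If $|u_i^K|\le\tau$ off $K$, then $\|u^K-\beta^o\|_\infty\le\alpha\tau/(1-\alpha)$.
\item[(iii)] If $K$ and $K'$ are optimal at points of $I_\tau$, then $K\triangle K'\subset U$. Moreover $|u_i^K-s_i\tau|\le5\alpha\tau$ for $i\in U$, where $s_i=\sign(\beta_i^o)$.
\end{itemize}
\end{lem}
\begin{proof}
Minimizing (\ref{l0}) over coordinate $i$ alone hard thresholds $u_i^K$ at $\tau$, which gives (i). For (ii), the vector $g=z-C\beta^K$ has $\|g\|_\infty\le\tau$, and $u^K-\beta^o=(I-C^{-1})g$. In (iii), parts (i) and (ii) put both $u^K$ and $u^{K'}$ within $2\alpha\tau$ of $\beta^o$. If $i\in K\triangle K'$, one of $|u_i^K|,|u_i^{K'}|$ is at least $\tau$ and the other is at most $(1+\alpha)\tau$. Both claims follow.
\end{proof}

\begin{lem}\label{lemCut}
Let $K$ be optimal at $\tau$, let $K'$ be optimal at $\tau'\in I_\tau$, and put $S=K\triangle K'$. For $i,j\in S$ define
\[
d_i=e_is_i,\qquad m_i=\tfrac12e_i\big(\tau^2-u_i^Ku_i^{K'}\big),\qquad J^d_{ij}=J_{ij}^{\,d_id_j},
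\]
where the product $d_id_j$ selects the sign in (\ref{J}). Then every nonempty proper $T\subset S$ satisfies
\[
|m(T)|\le\tfrac12J^d(T,S\setminus T),\qquad 0\le\Delta(T)\le J(T,S\setminus T).
\]
\end{lem}
\begin{proof}
Let $J^0$ be $J^d$ without the last term of (\ref{J}), and put $x=\frac12J^0(T,S\setminus T)$. By (\ref{id2}), (\ref{id1}) and Lemma \ref{lemBasic}(iii),
\[
\Delta(T)-m(T)=\frac12\sum_{i\in T,\,j\in S\setminus T}G^{K\triangle T}_{ij}\,d_id_j\,|u_i^K|\,|u_j^{K'}|\le x .
\]
As $\Delta(T)\ge0$, we get $m(T)\ge-x$, and likewise $m(S\setminus T)\ge-x$. Optimality of $K'$ at $\tau'$ gives
\[
m(S)=\Delta(S)\le\tfrac12(\tau'^2-\tau^2)|S|\le2\alpha^2\tau^2|S|/p\le4\alpha^2\tau^2|T|\,|S\setminus T|/p .
\]
Hence $m(T)\le m(S)+x\le\frac12J^d(T,S\setminus T)$. Finally $\Delta(T)\le m(T)+x\le J^d(T,S\setminus T)$, and $J^d\le J$.
\end{proof}

\subsection{Proof of Theorem \ref{thmJump}}
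We will fix the coordinates of $z$ outside a set $W$ and integrate over those in $W$. The optimal set outside $W$ can change during this integration. The first two lemmas show that this costs only a factor $1+O(\alpha)$ for each element of $W$.

For a vector $b\ge0$, let $M_b(z)$ be the number of sets that are optimal at some point of $I_\tau$ for some data $z+w$ with $|w|\le b$.

\begin{lem}\label{lemCount}
If $\|b\|_\infty\le5\alpha^2\tau$, then for all fixed vectors $a$ and $a'$,
\[
\EE\big[M_b(z+a)M_b(z+a')\big]\le\exp\Big\{O\Big(\frac{\|b\|_1}{\alpha\tau}+\alpha\Big)\Big\}.
\]
The same holds for any subset of the columns of $X$, with the same window $I_\tau$.
\end{lem}
\begin{proof}
\emph{Step 1: moving away from the threshold preserves optimality.} Fix $K$ and use the coordinates $u^K$. Suppose $K$ is optimal at $\tau$ at the point $u^0$. Let $v$ satisfy $v_i/u_i^0\ge1$ for $i\in K$. For $i\notin K$, suppose that $|v_i|\le\tau/2$ or $0\le v_i/u_i^0\le1$. We claim that $K$ is optimal at $\tau$ at the point $v$.

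Along the segment $u(t)$ from $u^0$ to $v$, the function $\min_T\Delta(T)$ is continuous and piecewise polynomial, and it starts at $0$. Take a piece on which $T$ attains the minimum, and put $u'=u^{K\triangle T}$. Lemma \ref{lemBasic}(ii) applies to both $K$ and $K\triangle T$, so $\|u'-u(t)\|_\infty<\tau/2$. For $i\in T$, one of $|u_i(t)|,|u_i'|$ is at least $\tau$. Thus these two coordinates have the same sign, and $|u_i(t)|>\tau/2$. By the choice of $v$, at such a point $|u_i(t)|$ is nondecreasing if $i\in K$ and nonincreasing if $i\notin K$. By (\ref{deriv}), $\Delta(T)$ is nondecreasing on the piece. This proves the claim.

\emph{Step 2: a change of variables.} In this step we only need $\|b\|_\infty=O(\alpha^2\tau)$. Put
\[
c=(I-|A|)^{-1}b+(\alpha^2\tau/p)\mathbf 1,\qquad b^*=3(I+|A|)c .
\]
Suppose $K$ is counted in $M_b(z)$ through $w$ and $\tau'$, and let $u=u^K(z)$. By scaling, $K$ is optimal at $\tau$ at the point $u^0=(\tau/\tau')u^K(z+w)$. For $i\in K$, the numbers $u_i$ and $u_i^0$ have the same sign and $|u_i^0|\le|u_i|+c_i$. For $i\notin K$ we have $|u_i^0-u_i|\le c_i$. Define
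\[
v_i=u_i+c_i\sign(u_i)\quad(i\in K),\qquad v_i=(1-2c_i/\tau)u_i\quad(i\notin K).
\]
If $i\notin K$ and $|v_i|>\tau/2$, then $v_i$ has the sign of $u_i^0$ and $|v_i|\le|u_i|-c_i\le|u_i^0|$. So Step 1 applies, and $K$ is optimal at $v$.

The map $u\mapsto v$ does not depend on $w$ or $\tau'$. It is injective, with Jacobian at least $\exp(-4\|c\|_1/\tau)$. It moves the points under consideration by at most $b^*$ in the coordinates $z$. The images for different $K$ overlap in null sets, by uniqueness of the optimal set. Summing over $K$ gives, for every shift $a$,
\begin{equation}\label{transport}
\int M_b(z+a)\psi(z)\,dz\le \ee^{4\|c\|_1/\tau}\int\psi^*(z)\,dz
\end{equation}
whenever $0\le\psi(z+w)\le\psi^*(z)$ for all $z$ and all $|w|\le b^*$.

\emph{Step 3: the second moment.} Let $\varphi$ be the density of $z$, and put $\varphi_b(z)=\sup_{|w|\le b}\varphi(z+w)$. Apply (\ref{transport}) with
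\[
\psi=M_b(\cdot+a')\varphi,\qquad \psi^*=M_{b+b^*}(\cdot+a')\varphi_{b^*}.
\]
Apply it again, with $b+b^*$ in place of $b$ and $\psi=\varphi_{b^*}$. The expectation in the lemma is then at most
\[
\exp\{O(\|b\|_1/\tau+\alpha^2)\}\int\varphi_{\bar b},\qquad \bar b=b^*+(b+b^*)^* .
\]
Here $\|\bar b\|_1=O(\|b\|_1+\alpha^2\tau)$ and $\|\bar b\|_\infty=O(\alpha^2\tau)\le\sigma$. Put $\zeta=C^{-1}(z-\EE z)/\sigma\sim\mathcal N(0,C^{-1})$. Then $\varphi(z+w)\le\varphi(z)\exp(-w^T\zeta/\sigma)$. Gaussian concentration for Lipschitz functions gives
\[
\int\varphi_{\bar b}\le\EE\exp\Big(\sum_j\bar b_j|\zeta_j|/\sigma\Big)
\le\exp\big(\|\bar b\|_1/\sigma+\|\bar b\|_2^2/\sigma^2\big)\le\exp(2\|\bar b\|_1/\sigma).
\]
The lemma follows from $1/\sigma\le3/(\alpha\tau)$. The argument is unchanged for a subset of the columns.
\end{proof}

\begin{lem}\label{lemSlice}
Fix a nonempty $W\subset[p]$. For $s\in\{\pm1\}^W$ and $K,K'\subset[p]$, let $\mathcal E(s,K,K')$ be a set of data on which $W\subset U$, $\sign(\beta_W^o)=s$, and $K$ and $K'$ are optimal at points of $I_\tau$. Suppose that, among the nonempty sets $\mathcal E$, the vector $s$ determines $K\cap W$ and $K'\cap W$. Suppose also that every section of every $\mathcal E$, obtained by fixing $z_{W^c}$, has volume at most $V$. Then
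\[
\PP\Big(\bigcup\mathcal E(s,K,K')\Big)\le V\phi^{|W|},\qquad
\phi=(1+O(\alpha))\frac{\tau+\sigma}{\sqrt{2\pi}\,\sigma\tau}.
\]
\end{lem}
\begin{proof}
Fix $s$. On $\mathcal E(s,K,K')$, the set $K\setminus W$ is optimal for the columns in $W^c$ with data $z_{W^c}+A_{W^cW}\beta_W^K$. By Lemma \ref{lemBasic}(iii), $\beta^K_W$ is within $5\alpha\tau$ in each coordinate of a vector determined by $s$. The same holds for $K'$. The number of pairs with a nonempty section at $z_{W^c}$ is therefore at most
\[
M_b(z_{W^c}+a)M_b(z_{W^c}+a'),\qquad b=5\alpha\tau|A_{W^cW}|\mathbf 1,
\]
for fixed $a$ and $a'$. Since $\|b\|_\infty\le5\alpha^2\tau$ and $\|b\|_1\le5\alpha^2\tau|W|$, Lemma \ref{lemCount} bounds its expectation by $\ee^{O(\alpha|W|)}$.

Given $z_{W^c}$, the vector $z_W$ is Gaussian with precision $P/\sigma^2$, where $P=(C^{-1})_{WW}$ has eigenvalues at most $1/(1-\alpha)$. With $x=\beta^o-\EE\beta^o$, we have $P(z_W-\EE[z_W\mid z_{W^c}])=x_W$. The conditional density is thus at most
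\[
\prod_{i\in W}\frac{\exp\{-(1-\alpha)x_i^2/(2\sigma^2)\}}{\sqrt{2\pi(1-\alpha)}\,\sigma}.
\]
For each $i$, at least one value of $s_i$ forces $|x_i|\ge(1-3\alpha)\tau$ on $\mathcal E$. For that value the numerator is at most $\ee^{-\tau^2/(4\sigma^2)}\le\sigma/\tau$. For the other it is at most $1$. Multiply this density bound by $V$ and by the expected number of pairs, and sum over $s$.
\end{proof}

Condition (c) enters the rest of the proof through
\begin{equation}\label{subcritical}
\phi\rho/\tau=(1+O(\alpha))\frac{\alpha(\tau+\sigma)}{\sqrt{2\pi}\,\sigma}\le\theta+O(\alpha).
\end{equation}
We now attach a spanning tree to each jump. The construction is the tiling of a zonotope by parallelepipeds \cite{Shephard}, written in terms of flows. The final summation follows the idea of the tree-graph inequalities of Aizenman and Newman \cite{Aizenman}.

\begin{proof}[Proof of Theorem \ref{thmJump}]
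Among the pairs $(K,K')$ in the statement, select one for which $S=K\triangle K'$ is largest, breaking ties in a fixed order. We work on the event $|S|\ge2$, put $o=\min S$, and use the notation of Lemma \ref{lemCut}.

\emph{Step 1: the tree.} Consider flows $\xi_{ij}=-\xi_{ji}$ on the complete graph on $S$ with
\[
|\xi_{ij}|\le J^d_{ij}/2,\qquad \sum_j\xi_{ij}=m_i\quad(i\ne o).
\]
By Gale's theorem \cite{Gale}, such a flow exists if $|m(T)|\le\frac12J^d(T,S\setminus T)$ for all $T\subset S\setminus\{o\}$. This holds by Lemma \ref{lemCut}. Fix an order of the edges and take the lexicographically smallest flow. Let $\mathcal T$ be the set of edges with $|\xi_{ij}|<J^d_{ij}/2$.

The set $\mathcal T$ has no cycle, since we could push flow around a cycle in either direction. If $\mathcal T$ does not connect $S$, some nonempty $T\subset S\setminus\{o\}$ has all its boundary edges saturated. Then $m(T)$ takes one of finitely many fixed values. For fixed $K,K',T$, the function $m(T)$ is a polynomial in $z$. It is nonconstant, because for $i\in T$ the coefficient of $z_i^2$ is $-e_i/2+O(\alpha)$. So $\mathcal T$ is almost surely a spanning tree of $S$.

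\emph{Step 2: the probability of a subtree.} Fix a vertex $o$, a nonempty set $W\not\ni o$, and a tree $F$ on $W\cup\{o\}$. We claim that
\begin{equation}\label{treebound}
\PP(\min S=o,\ F\subset\mathcal T)\le2\prod_{ij\in F}q_{ij},\qquad q_{ij}=(1+O(\alpha))\phi J_{ij}/\tau .
\end{equation}
Fix also the values of $d$ on $W\cup\{o\}$. Split the event according to $s=\sign(\beta_W^o)$ and the selected pair $(K,K')$. Since $e_i=d_is_i$, the vector $s$ determines $K\cap W$ and $K'\cap W$. To apply Lemma \ref{lemSlice}, we bound the volume of a section.

Take two points $z$ and $\tilde z=z+w$ of one section, so that $w$ is supported on $W$. The change $C^{-1}w$ in OLS is at most $6\alpha\tau$ on $W$, and $\|C^{-1}w-w\|_\infty\le2\alpha\|w\|_\infty$. Hence $\|C^{-1}w\|_\infty=O(\alpha\tau)$. The signs on all of $S$, and so all the capacities, agree at the two points.

Both $u^K$ and $u^{K'}$ change by $w$ plus a vector of $l_1$ norm at most $2\alpha\|w\|_1$. By Lemma \ref{lemBasic}(iii),
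\begin{equation}\label{mchange}
\sum_{i\in S}|\tilde m_i-m_i+d_i\tau w_i|=O(\alpha\tau)\|w\|_1 .
\end{equation}

Let $\gamma=\tilde\xi-\xi$. Contract $F$ to one vertex, and orient each remaining edge with $\gamma\ne0$ in the direction of $\gamma$. There is no directed cycle or loop. Otherwise we could close it through $F$ to a nonzero circulation $\chi$. The edges of $F$ are unsaturated in both flows, so $\xi+t\chi$ and $\tilde\xi-t\chi$ would be feasible for their respective problems for small $t>0$. One of them would contradict lexicographic minimality.

In the contracted graph, $\gamma$ is therefore a sum of flows along simple paths, from vertices of positive net outflow to vertices of negative net outflow. The number of edges of such a path at the contracted vertex is at most the number of its ends at other vertices. Hence
\begin{equation}\label{inflow}
\sum_{i\in W}\ \sum_{j:\,ij\notin F}|\gamma_{ij}|\le\sum_{j\in S\setminus(W\cup\{o\})}|\tilde m_j-m_j| .
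\end{equation}
For $i\in W$ put
\[
\Gamma_i=\sum_{j:\,ij\in F}\xi_{ij}=m_i-\sum_{j:\,ij\notin F}\xi_{ij}.
\]
By (\ref{mchange}) and (\ref{inflow}), $\|\tilde\Gamma-\Gamma\|_1\ge(1-O(\alpha))\tau\|w\|_1$. So $z_W$ is a Lipschitz function of $\Gamma$ in the $l_1$ norm, with constant $(1+O(\alpha))/\tau$.

The incidence matrix of a tree, with one vertex removed, has determinant $\pm1$. Thus $\Gamma$ lies in a fixed parallelepiped of volume $\prod_{ij\in F}J^d_{ij}$. A map that is $\Lambda$-Lipschitz for a norm on $\mathbb R^r$ multiplies volume by at most $\Lambda^r$, because the Hausdorff measure of that norm is a multiple of Lebesgue measure. The section therefore has volume at most
\[
\prod_{ij\in F}(1+O(\alpha))J^d_{ij}/\tau .
\]
Apply Lemma \ref{lemSlice} and sum over $d$. As $F$ is a tree, $\sum_d\prod_FJ^d_{ij}=2\prod_FJ_{ij}$. This proves (\ref{treebound}).

\emph{Step 3: summation.} By (\ref{subcritical}), we can choose $\alpha_0(\theta)$ so that $\sum_jq_{ij}\le\theta_1$ for all $i$. Put
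\[
1+t=\ee^{\theta_1-1}/\theta_1>1,\qquad Y=1/\theta_1-1,
\]
so that $(1+t)\ee^{\theta_1Y}-1=Y$. A \emph{marked tree} is a rooted tree in $[p]$ with a set of marked vertices that includes every childless vertex. Its weight is $t^{\#\text{marks}}\prod q_{ij}$. Let $Y_h$ be the largest total weight of the marked trees with a given root and at most $h$ levels. Decomposing at the root gives $Y_0=0$ and
\[
Y_{h+1}\le(1+t)\max_i\prod_j(1+q_{ij}Y_h)-1\le(1+t)\ee^{\theta_1Y_h}-1 .
\]
Hence $Y_h\le Y$ for all $h$.

Expand $(1+t)^{|S|-1}=\sum_{Q\subset S\setminus\{o\}}t^{|Q|}$. To each $Q$ associate the smallest subtree $F$ of $\mathcal T$ containing $Q\cup\{o\}$, with marks on $Q$. The branches of $F$ below $o$ are marked trees. By (\ref{treebound}), which is trivial when $F$ has no edge,
\[
\EE\big[(1+t)^{|S|-1};\,|S|\ge2\big]\le\sum_o2\prod_j(1+q_{oj}Y)\le2p\,\ee^{1-\theta_1}\le6p .
\]
Markov's inequality finishes the proof.
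\end{proof}

\subsection{Proof of Theorem \ref{thmAlg}}
We must show that merging reaches every small jump, and that few sets are admissible. The first fact rests on a lemma about weighted graphs. Its first part uses an edge count from \cite{Benczur}, and its second uses the maximum adjacency order of Nagamochi and Ibaraki \cite{Nagamochi}.

\begin{lem}\label{lemGraph}
Let $S\subset[p]$ be nonempty, and define $(B_i,\omega_i)$ from $S$ at level $k=0$.
\begin{itemize}
\item[(i)] $\sum_{i\in S^-}J(B_i,S\setminus B_i)/\omega_i\le4(|S|-1)$.
\item[(ii)] The set $S$ can be built from its singletons by disjoint unions of two sets, so that every set $R$ formed has the following properties. At some level $k$, the pairs $(B_i,\omega_i)$, $i\in R^-$, defined from $R$ agree with those defined from $S$. Moreover $\prod_{i\in R^-}\omega_i\le(4\ee)^{|S|-1}\st(R)$.
\end{itemize}
\end{lem}
\begin{proof}
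Call the members of the partitions $\mathcal P_l(S)$ blocks. For a block $P$ that is not a singleton, let $k_P-1$ be the last level at which it occurs, and put $\kappa_P=2^{k_P}\eta$. Its children are the $n_P\ge2$ parts of $\mathcal P_{k_P}(S)$ inside it. Then $P$ is $\kappa_P/2$-connected, and $\sum_P(n_P-1)=|S|-1$. The sets $B_i$, $i\in S^-$, are exactly the children that do not contain the smallest element of their parent $P$, and for these $\omega_i=\kappa_P$.

(i) Split $P$ repeatedly along cuts of weight less than $\kappa_P$, until all pieces are $\kappa_P$-connected. No such cut divides a child. So the process ends with the children after $n_P-1$ cuts, and the edges between different children have total weight at most $\kappa_P(n_P-1)$.

Such an edge can leave $B_i$ only if $l_i\ge k_P$. For each value of $l_i$ it leaves at most two of the sets $B_i$. Its contribution to the sum in (i) is thus at most $4/\kappa_P$ times its weight. Summing over $P$ proves (i).

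(ii) Order the children of $P$ as $Q_1,\dots,Q_{n_P}$, where $Q_1$ contains $\min P$ and each later $Q_j$ maximizes
\[
a(Q_j)=J(Q_j,Q_1\cup\dots\cup Q_{j-1})
\]
among the remaining children. Build the children recursively, and merge them in this order. Let $R=Q_1\cup\dots\cup Q_j$. For $l\ge k_P$, the partition $\mathcal P_l(R)$ is the restriction of $\mathcal P_l(S)$. For $l<k_P$, all of $R$ lies in one part of $\mathcal P_l(S)$, so no element of $R^-$ is smallest in its part. Hence the level $k=k_P$ gives the required agreement.

Suppose that $h\ge1$ of the numbers $a(Q_2),\dots,a(Q_{n_P})$ are at most $x$. Cut the sequence just before each of these $h$ children, to get $h+1$ segments. By the choice of order, each child has weight at most $x$ to the union of the earlier segments. So the total weight between segments is at most $(n_P-1)x$. Each segment has weight at least $\kappa_P/2$ to the rest of $P$. Therefore $(h+1)\kappa_P/2\le2(n_P-1)x$. The $h$th smallest of the numbers is thus at least $h\kappa_P/(4(n_P-1))$, and
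\[
\prod_{j\ge2}\max\Big\{1,\frac{\kappa_P}{a(Q_j)}\Big\}\le\frac{(4(n_P-1))^{n_P-1}}{(n_P-1)!}\le(4\ee)^{n_P-1}.
\]
Multiplying over $P$ gives $\prod_{i\in S^-}\max\{1,\omega_i/a(B_i)\}\le(4\ee)^{|S|-1}$.

For disjoint sets, $\st(R\cup R')\ge\st(R)\st(R')J(R,R')$. By induction, every set $R$ formed satisfies $\st(R)\ge\prod_{i\in R^-}a(B_i)$. This proves (ii).
\end{proof}

\begin{lem}\label{lemFew}
If the current set $K$ is the optimal set at $\tau$, the expected number of admissible sets is at most $p(l_{\max}+1)\ee^{O(L)}$.
\end{lem}
\begin{proof}
The first test in (\ref{tests}) does not involve the data. Fix $R$ and $k$ that pass it, with $r=|R|\ge2$. Fix also $K\cap R$, in one of $2^r$ ways. We apply Lemma \ref{lemSlice} with $W=R$ and $K'=K$ to the event that $R\subset U$ and the second test is passed.

In a section, $K$ and $s$ are fixed, and $u_R=u_R^K$ is an affine function of $z_R$. The eigenvalues of its linear part are within $2\alpha$ of $1$, so the determinant is at least $2^{-r}$ in absolute value. Also $u_R$ lies in the box $|u_i-s_i\tau|\le5\alpha\tau$, $i\in R$.

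Fix the coordinate $u_{\min R}$, and consider the map $u_{R^-}\mapsto(\Delta(B_i))_{i\in R^-}$ on this box. It is triangular, because $\min B_i=i$ and $\Delta(B_i)$ depends only on $u_{B_i}$. Identity (\ref{id1}), with the two sets exchanged, gives $\|u^{K\triangle B_i}-u\|_\infty=O(\alpha\tau)$. By (\ref{deriv}), each diagonal derivative has constant sign and absolute value at least $\tau/2$. So the map is injective, with Jacobian at least $(\tau/2)^{r-1}$ in absolute value.

Optimality of $K$ and the second test confine the image of the section to a simplex of volume $(4L)^{r-1}\prod\omega_i/(r-1)!$. Using the first test, the probability that $R$ is admissible through $k$ is at most
\[
4^r\phi^r\cdot10\alpha\tau\cdot\Big(\frac2\tau\Big)^{r-1}\frac{(4L)^{r-1}}{(r-1)!}\,(4\ee)^L\st(R).
\]
By Cayley's formula,
\[
\sum_{|R|=r}\st(R)\le\frac{r^{r-2}}{r!}\,p\rho^{r-1}\le p(\ee\rho)^{r-1}.
\]
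By (\ref{subcritical}), $\phi\rho/\tau\le1$ and $\alpha\tau\phi=O(1)$. The sum over $R$ is therefore at most $O(p)(4\ee)^L\exp(32\ee L)$. Sum over $k$ and add the singletons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmAlg}]
We have
\[
N=O\big(p\alpha^{-2}\log(p/(\alpha\delta))\big),\qquad L=O\big((1-\theta)^{-2}\log(p/(\alpha\delta))\big).
\]
Each of the following events has probability at least $1-\delta/3$.
\begin{itemize}
\item[(1)] $\min_i|\beta_i^o|>2\tau_0$. Indeed, each $\beta_i^o$ has variance at least $\sigma^2$, and $\tau_0\le\delta\sigma/(6p)$.
\item[(2)] In every window $I_{\tau_j}$, $j<N$, each optimal set differs from the optimal set at $\tau_j$ in at most $L$ variables. This is Theorem \ref{thmJump} and a union bound.
\item[(3)] The number of admissible sets, defined from the true optimal sets and summed over the grid, is at most $3Np(l_{\max}+1)\ee^{O(L)}/\delta$. This is Lemma \ref{lemFew} and Markov's inequality.
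\end{itemize}
Assume all three. By (1) and Lemma \ref{lemBasic}, $[p]$ is the only optimal set on $(0,\tau_0]$. Suppose the current set $K$ is optimal at $\tau_j$. Let $K'\ne K$ be optimal in $I_{\tau_j}$, and put $S=K\triangle K'$. Then $S\subset U$ and $|S|\le L$. Every set formed in Lemma \ref{lemGraph}(ii) passes the first test in (\ref{tests}). It passes the second by Lemmas \ref{lemCut} and \ref{lemGraph}(i). So $S$ is listed. By induction on $j$, the whole output is correct.

Testing one set takes $\ee^{O(L)}(p/\alpha)^{O(1)}$ operations: we enumerate its subsets and cuts, solve the least squares problems, and compute $\st(R)$ by the matrix-tree theorem. Each pair of listed sets needs at most one test. The bound on the running time follows from (3).
\end{proof}

\subsection{Proof of Theorem \ref{thmHard}}
We use the inapproximability of maximum cut in cubic graphs \cite{Alimonti,Berman}: there is $g>0$ such that it is NP-hard to find, in a $3$-regular graph with $N$ vertices, a cut within $gN$ edges of the maximum. As in \cite{Sly}, each vertex is encoded by a subsystem with two phases. Notation in this subsection is local.

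\begin{proof}
\emph{The instance.} Put $\kappa=\theta\sqrt{2\pi}$. A small rational $\gamma\in(0,1/3)$ and a large integer $m$, depending only on $\theta$, will be chosen below. Replace each vertex of the graph by a group of $m$ predictors, so that $p=mN$. Define a symmetric matrix $B$ with zero diagonal. Its entry is $(1-3\gamma)/m$ for two predictors in one group, $-\gamma/m$ for predictors in adjacent groups, and $0$ otherwise. Then $\|B\|_\infty\le1$.

Choose a rational $\alpha\in[\kappa/(\tau+1),\kappa/\tau]$ of polynomial length. Put $A=\alpha B$ and $C=I-A$, which is positive definite if $r_0$ is large. Take its rational $LDL^T$ factorization, and write each pivot as a sum of four rational squares. This takes randomized polynomial time \cite{Rabin}, and gives a rational $X$ with $4p$ rows and $X^TX=C$. Put
\[
\beta=C^{-1}\big(\tau\mathbf 1-\tfrac12\tau A\mathbf 1\big),
\]
sample $y$ from (\ref{model}), and run the supposed algorithm. It reads polynomially many digits, which can be sampled with negligible error in total variation.

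\emph{The objective.} We can write $z=\tau\mathbf 1+v$, where $v=C^{1/2}\zeta-\frac12\alpha\tau B\mathbf 1$ and $\zeta\sim\mathcal N(0,I)$. With probability at least $7/8$ we have $\|\zeta\|_2^2\le8p$; assume this. Since $\|C_{KK}^{-1}-I-A_{KK}\|_2\le2\alpha^2$, we get, uniformly in $K$,
\[
f_\tau(K)=-\tau\Big(v^T\mathbf 1_K+\frac{\alpha\tau}{2}\mathbf 1_K^TB\mathbf 1_K\Big)+O_\theta(p).
\]
Put $s=2\cdot\mathbf 1_K-\mathbf 1$. The terms in $s^TB\mathbf 1$ cancel, so
\begin{equation}\label{spin}
-\frac2\tau f_\tau(K)=\text{const}+\zeta^Ts+\frac\kappa4s^TBs+O_\theta(p/\tau).
\end{equation}
Let $x_a\in[-1,1]$ be the average of $s$ over group $a$. With $ab$ ranging over the edges of the graph,
\[
s^TBs=m\Big(\sum_ax_a^2-\gamma\sum_{ab}(x_a+x_b)^2\Big)+\text{const}.
\]
Given $x_a$, the average of $\zeta_is_i$ over group $a$ is largest when the plus signs sit on the largest $\zeta_i$. Let $\Phi$ be the standard normal distribution function, and put
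\[
\Psi(x)=\int_0^1\Phi^{-1}(t)\sign\Big(t-\frac{1-x}{2}\Big)dt .
\]
The largest average differs from $\Psi(x_a)$ by at most the $L^1$ distance between $\Phi^{-1}$ and the empirical quantile function of the group. The expectation of this distance tends to $0$ as $m\to\infty$. Define
\[
V(x)=\Psi(x)+\frac\kappa4x^2,\qquad
Q(x_1,\dots,x_N)=\sum_aV(x_a)-\frac{\kappa\gamma}{4}\sum_{ab}(x_a+x_b)^2 .
\]
Apply Markov's inequality to the sum of the $N$ distances, and use (\ref{spin}) and the uniform continuity of $V$. For each $\varepsilon>0$, if $m$ and $r_0$ are large enough, then with probability at least $3/4$ the group averages $\hat x$ of every optimal set satisfy
\begin{equation}\label{nearmax}
Q(\hat x)\ge\max_{[-1,1]^N}Q-\varepsilon N .
\end{equation}

\emph{The two phases.} The function $V$ is even, and
\[
V'(x)=\frac{\kappa x}{2}-\Phi^{-1}\Big(\frac{1+x}{2}\Big),\qquad V''(0)=\frac{\kappa-\sqrt{2\pi}}{2}>0 .
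\]
This is where $\theta>1$ is used. On $[0,1)$ the function $V'$ is strictly concave and tends to $-\infty$. So $V$ has exactly two maximizers $\pm x_*$, with $x_*>0$. Put $\nu=gx_*^2/6$. Choose $\gamma$ so that $V(x_*)-V(x)\ge3\kappa\gamma$ whenever $\big||x|-x_*\big|\ge\nu$. Then, for all $x\in[-1,1]$,
\begin{equation}\label{well}
V(x)+3\kappa\gamma\big||x|-x_*\big|\le V(x_*)+3\kappa\gamma\nu .
\end{equation}

For $\chi\in\{\pm1\}^N$, let $\unc(\chi)$ be the number of uncut edges. Then
\[
Q(x_*\chi)=NV(x_*)-\kappa\gamma x_*^2\unc(\chi).
\]
Let $\hat\chi=\sign(\hat x)$, with either choice at $0$. The function $(x+x')^2/4$ is $1$-Lipschitz in each variable on $[-1,1]^2$, and each vertex has three edges. So (\ref{well}) gives $Q(\hat x)\le Q(x_*\hat\chi)+3\kappa\gamma\nu N$. Take $\varepsilon=\kappa\gamma gx_*^2/2$ in (\ref{nearmax}). We obtain
\[
\unc(\hat\chi)\le\min_\chi\unc(\chi)+gN .
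\]
The reduction succeeds with probability at least $1/4-o(1)$. Repeating it and keeping the best cut shows that $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmLags}}
\begin{proof}
The vector $z-C\beta^K$ vanishes on $K$. When $\beta^K$ is replaced by $\beta^K+h$, the first term of (\ref{lags}) therefore changes by at least
\[
\|(Ch)_K\|_1-\|(Ch)_{K^c}\|_1\ge\|h_K\|_1-\|h_{K^c}\|_1-\|A\|_\infty\|h\|_1 .
\]
The penalty changes by at least $-\frac12\|h_K\|_1+2\|h_{K^c}\|_1$. The total is at least $(\frac12-\|A\|_\infty)\|h\|_1$, which is positive for $h\ne0$. For the last claim, take the set $K$ reported by ESP.
\end{proof}

\subsection{Proof of Theorem \ref{thmSparse}}
We screen the predictors and then run ESP. To keep the data Gaussian after screening, we screen on a randomized response, as in \cite{Tian}.

\begin{proof}
Choose $\gamma$ with $\theta'=\theta\sqrt{1+\gamma^{-2}}<1$, and take $\alpha_1\le\min\{\alpha_0(\theta'),1/100\}$. Put $\tilde y=y+\gamma\sigma\zeta$, with $\zeta\sim\mathcal N(0,I_n)$ independent of $y$. Let $S_0$ be the support of $\beta$, and let $\Pi_W$ be the projection onto the span of the columns in $W$. If $c_1$ is large, Gaussian and chi-square tail bounds with a union bound show that, with probability at least $1-\delta/2$,
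\begin{gather*}
\|X^T\epsilon\|_\infty\le\tau/20,\qquad \|X^T(\tilde y-X\beta)\|_\infty\le\tau/20,\\
\|\Pi_W\epsilon\|_2^2\le\tau^2|W|/4\quad\text{for all }W\subset[p].
\end{gather*}
We first show that on this event screening loses nothing.

Let $K$ be the support of a global minimizer, and put $W=K\cup S_0$. Comparing its value in (\ref{l0}) with that of $\beta$ gives $\tau^2|K|\le\tau^2k+\|\Pi_W\epsilon\|_2^2$. Hence $|K|\le2k$ and $\|A_{WW}\|_\infty\le3\alpha$. The set $K$ is also optimal for the design $X_W$, whose OLS estimate is within $\tau/(20(1-3\alpha))$ of $\beta_W$ in each coordinate. Lemma \ref{lemBasic}(i) and (ii), with $3\alpha$ in place of $\alpha$, give $|\beta_i|>\tau/2$ for all $i\in K$.

Let $\hat S$ be the support of the Lasso solution for $\tilde y$ with penalty $\tau/10$. This is a convex quadratic program. We use the usual primal-dual witness argument \cite{Wainwright}. The solution restricted to $S_0$ is within $(\tau/10+\tau/20)/(1-\alpha)\le\tau/5$ of $\beta$ in each coordinate. Its residual has inner product at most $\tau/20+\alpha\tau/5<\tau/10$ in absolute value with each other column. It is therefore the unique Lasso solution, and $K\subset\hat S\subset S_0$.

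Now condition only on $\tilde y$. The set $\hat S$ is fixed, and $y$ is Gaussian with covariance $\sigma^2(1+\gamma^{-2})^{-1}I_n$. Whenever $\hat S\subset S_0$, conditions (a)--(c) hold for $X_{\hat S}$ with $\theta'$ and $\bar\tau=\tau$. By Theorem \ref{thmAlg}, ESP then finds the best subset of $\hat S$ in the stated time, with conditional probability at least $1-\delta/2$. A union bound finishes the proof.
\end{proof}

\section{Computation and Implementation}
ESP needs only least squares fits, determinants, and cuts in graphs with at most $L$ vertices. It does not use the value of $\sigma$. If it is stopped when it exceeds the bound of Theorem \ref{thmAlg}, its running time is polynomial on every input.

Theorem \ref{thmAlg} counts exact arithmetic operations, while Theorem \ref{thmHard} concerns machines that read digits of $y$. The algorithm also works in the second model. Suppose that $X$, $\alpha$ and $\bar\tau$ are rational. Every branch of ESP is decided by the sign of a polynomial in $z$ of degree at most two. These polynomials belong to a fixed family of size $2^{\mathrm{poly}}$, with rational coefficients of polynomial length. For a nonzero quadratic polynomial $P$ of a Gaussian vector, the Carbery--Wright inequality \cite{Carbery} states that
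\[
\PP\big(|P|\le t\,(\EE P^2)^{1/2}\big)=O(\sqrt t).
\]
By a union bound, all nonzero members of the family exceed $2^{-\mathrm{poly}}$ in absolute value, except with exponentially small probability. Polynomially many digits of $y$ then give the same sequence of optimal sets as exact arithmetic.

\section{Examples}
\subsection{RIC and BIC}
For these criteria $\tau/\sigma\to\infty$. The requirements $\alpha\le\alpha_0(\theta)$ and $r(p)\ge r_0$ therefore hold in all large problems. The critical values of $\|A\|_\infty$ are
\[
\alpha_{\mathrm{RIC}}=\sqrt{\frac{\pi}{\log p}},\qquad \alpha_{\mathrm{BIC}}=\sqrt{\frac{2\pi}{\log n}} .
\]
At $0.99$ times the critical value, the criterion can be minimized exactly in polynomial time for every design and every mean. At $1.01$ times the critical value it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{AIC}
Here $\tau=\sqrt2\sigma$, so (c) follows from (b) when $\alpha$ is small. Thus AIC can be minimized exactly in polynomial time, with high probability, whenever $\|A\|_\infty$ is below an absolute constant. With $\alpha$ constant, even pure noise puts a constant fraction of the predictors in the borderline set $U$. Enumerating the subsets of $U$ would take exponential time.

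\section{Discussion}
\subsection{Limits of the results}
The threshold is sharp as $\tau/\sigma\to\infty$; we have not found the critical constant for AIC. It is also a threshold for the class of all designs with given row sums, and particular designs above it can be easy. ESP is correct with high probability but does not output a certificate of optimality. Our bound on its exponent is large, and we make no claim about its speed in practice.

\subsection{Contributions in this paper}
LAGS was motivated by the hope that discrete selection is compatible with efficient computation. We have shown that, under a row sum condition, this holds for the $l_0$ estimator itself, with no assumption on the coefficients, and we have located the point where it fails. The piecewise constant path is central to the proof. Below the threshold, noise keeps its jumps to logarithmic size, and each jump can be assembled from a polynomial list of smaller sets. Above the threshold, groups of predictors have two competing states, and weak correlations between groups can encode maximum cut. Natural next problems are the threshold at a fixed value of $\tau/\sigma$ and a version of ESP that certifies its answer.

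\end{document}
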